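# Fair Label Aggregation without Ground Truth under Arbitrary Task-Dependent Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal fair aggregation of crowdsourced labels requires the posterior of the true label. When annotator skills vary freely from task to task, unlabeled votes identify neither the skills nor this posterior. We show that they still determine a nearly optimal fair aggregator. For binary labels, we assume that votes are independent given the task, that no vote is nearly deterministic, and that each annotator votes 1 at least as readily on any positive task as on any negative one. Annotators may have unknown, group-dependent biases.

For any prescribed group selection rates, we construct a label-free rule whose risk exceeds that of the best supervised rule with those rates by at most a constant times the Bayes risk. The constant depends neither on the number of annotators nor on the variety of tasks. The result follows from a structure theorem: any two accurate explanations of the same votes are nearly nested. We also give a version for unbiased guessing with a factor of optimal order, a finite-sample oracle inequality, and a multi-class extension.

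## 1 Introduction

Crowdsourcing replaces a costly ground-truth label by several noisy ones. Most of its theory rests on the model of Dawid and Skene (1979), in which an annotator behaves identically on all tasks of a class. Real annotators have specialties, find some items harder than others, and lean toward different answers for different demographic groups.

Singer et al. (2026) characterize the optimal aggregator under demographic parity in terms of the posterior of the true label. Their FairCrowd algorithm is accurate when this posterior is well estimated. They leave feature-dependent annotator behavior open, pointing to identifiability as an obstacle.

The obstacle is real. If an annotator has a separate skill on every task and votes on that task once, no amount of data reveals the skills. We therefore ask whether the votes determine a good *decision* even though they do not determine the *model*.

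**Contributions.**

- *Identification.* Two models with the same vote distribution assign nearly nested sets of items to each class. The defect is at most a constant times their Bayes risks, for any crowd size (Theorem 3.1). Up to this error, the base rates are the only information about the labels that the votes leave undetermined.
- *Fair aggregation.* Prescribing selection rates, which is one way to impose demographic parity, removes this ambiguity. A label-free rule then matches the best supervised rule up to a constant times the Bayes risk (Theorem 3.2). With unbiased guessing, no rates are needed, and we determine the order of the best possible constant (Theorem 3.3).
- *Estimation.* We prove a finite-sample bound that tolerates misspecification (Theorem 4.1), and a constant-factor guarantee for several classes (Corollary 4.2).

These guarantees are statistical. Our rules search over models, and we do not claim that they run in polynomial time.

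### 1.1 Related work

**Crowdsourcing.** For task-independent skills, Zhang et al. (2016) give an efficient estimator, and Gao et al. (2016) find the optimal error exponent. Under misspecification, the Dawid–Skene estimator can lose its exponential rate (Gao and Zhou, 2013).

Guarantees for task-dependent skills impose a structure on them. Examples are a scalar difficulty (Khetan and Oh, 2016), a common ordering of annotators and of tasks (Shah et al., 2021), or a few task types (Kim et al., 2021; Mandal et al., 2023). These works give efficient algorithms within their models. The closest is Shah et al., whose nonparametric model also uses our better-than-chance condition, and who obtain worst-case rates for a difficulty-weighted loss. We impose no ordering and compare with the Bayes risk of each instance.

**Identifiability.** Latent class results identify confusion matrices from three conditionally independent labels (Allman et al., 2009). They extend to instance-dependent noise by conditioning on observed features (Liu et al., 2023; Egami and Shin, 2026), whereas our skills may depend on hidden ones. Chen et al. (2026) study partial identification from repeated noisy reports.

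Our proof shares an idea with analyses of co-training and self-training: a stable set of errors must be small if small sets expand (Balcan et al., 2004; Wei et al., 2021). Those works assume expansion. Here both stability and expansion are derived from the model.

**Fairness.** Denis et al. (2024) and Xian et al. (2023) obtain optimal classifiers under demographic parity by post-processing the posterior. Singer et al. (2026) extend the former approach to discrete votes. Our results cover a setting in which the posterior cannot be estimated.

## 2 Problem Setting

Each task has a label $Y$ among $K$ classes, a sensitive feature $A\in\{0,1\}$, and votes $V=(V_1,\dots,V_R)$. Only $(V,A)$ is observed. We write $e_k$ for the point mass at class $k$, and $\|\cdot\|$ for the $\ell_1$ norm.

**Definition 2.1 (Crowd).** A law of $(Y,V)$ is an *$\eta$-crowd* if there are distributions $m_1,\dots,m_R$ on the classes, and a random vector $s\in[0,1]^R$, with the following property. Given $(Y,s)$, the votes are independent with laws
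$$q_r=s_r\,e_Y+(1-s_r)\,m_r,$$
and all entries of $m_r$ and $q_r$ are at least $\eta$.

Annotator $r$ thus knows the answer with probability $s_r$, and otherwise guesses from $m_r$. This response mechanism is that of Batchelder and Romney (1988) and Hovy et al. (2013). Here the joint law of $(Y,s)$ is otherwise **arbitrary**.

We fix $\eta\in(0,1/2]$ and assume that the law of $(Y,V)$ given $A=a$ is an $\eta$-crowd for each $a$. The guessing distributions are unknown and may depend on $a$.

For labels in $\{0,1\}$, the displayed form says exactly that
$$q_r(1)\ge m_r(1)\ \text{ on positive tasks},\qquad q_r(1)\le m_r(1)\ \text{ on negative tasks}.$$
A biased annotator may therefore be wrong on most tasks of one class. We speak of *unbiased guessing* when $m_r(1)=1/2$ for all $r$. This case contains the one-coin model of Singer et al. with arbitrary skills $p_r(x,a)\in[1/2,1-\eta]$ and hidden features $x$.

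A rule $\phi$ is a randomized function of $(V,A)$, with risk $\mathcal R(\phi)=\mathbb P(\hat Y^\phi\ne Y)$. The Bayes risk $\mathcal R^\star$ is the least risk of such a rule. For binary labels, $\phi(v,a)$ is the probability of predicting 1, and we set
$$\pi_a=\mathbb P(A=a)>0,\qquad b_a=\mathbb P(Y=1\mid A=a),\qquad \pi_{\min}=\min(\pi_0,\pi_1).$$

**Definition 2.2 (Selection rates and fairness).** The *selection rates* of $\phi$ are $\tau_a=\mathbb P(\hat Y^\phi=1\mid A=a)$. Its parity gap is $\Delta_{\rm DP}(\hat Y^\phi)=|\tau_1-\tau_0|$, and it is *$\varepsilon$-fair* if this gap is at most $\varepsilon$. We write $\mathrm{OPT}(\tau)$ for the least risk of a rule with rates $\tau=(\tau_0,\tau_1)$. A rule is *label-free* if it is determined by $\eta$, the law of $(V,A)$, and any prescribed rates or fairness level.

A supervised rule may use the full law of $(Y,V,A)$, but it still obeys
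$$\mathrm{OPT}(\tau)\ \ge\ \max\Big\{\mathcal R^\star,\ \sum_a\pi_a|\tau_a-b_a|\Big\}.\tag{1}$$

**Base rates are not identifiable.** Take three equally frequent kinds of task, on which every annotator votes 1 with probability $1/4$, $1/2$ and $3/4$. The middle kind is positive if $m_r(1)=3/8$ and negative if $m_r(1)=5/8$. The two crowds have the same vote law and Bayes risks $e^{-\Omega(R)}$. Yet every rule has risk at least $1/6$ under one of them.

## 3 Theoretical Analysis

The two positive classes in this example are nested. Our first theorem shows that this is essentially always so. For a law $P$ of $(Y,V)$, let $b(P)$ be the law of $Y$ and $B(P)$ the Bayes risk. Let $B_k(P)$ be the Bayes risk for deciding whether $Y=k$. Throughout,
$$\Lambda=2^{21}\eta^{-6}.$$
We have not optimized this constant.

**Theorem 3.1 (Nested labelings).** *Let $P$ and $P'$ be $\eta$-crowds with the same vote law. For a class $k$, put*
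$$\beta_k^\pm=\sum_v\big(P(Y=k,V=v)-P'(Y=k,V=v)\big)_\pm .$$
*Then*
$$\min(\beta_k^+,\beta_k^-)\le\Lambda\big(B_k(P)+B_k(P')\big).$$
*Consequently,*
$$\|P-P'\|\le\|b(P)-b(P')\|+4\Lambda\big(B(P)+B(P')\big).\tag{2}$$
*If the crowds have the same guessing distributions, $\Lambda$ can be replaced by $20/\eta$.*

The proof, in Appendix A, writes the votes as a noisy copy of cleaner votes $Z$. Although $Z$ is unobserved, its joint law with $V$ is identified. Consider a vote vector on which the two crowds confidently disagree. One crowd predicts that $Z$ leans toward $k$, and the other predicts that it leans away. Their predictions must match, so $Z$ must look like pure guessing. A Poincaré inequality then shows that there cannot be two disjoint regions of this kind, one for each direction of disagreement.

**Theorem 3.2 (Fair aggregation without labels).** *Let $K=2$. For every $\tau\in[0,1]^2$, there is a label-free rule $\phi$ with selection rates exactly $\tau$ such that*
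$$\mathcal R(\phi)\ \le\ \sum_a\pi_a|\tau_a-b_a|+130\Lambda\,\mathcal R^\star .$$
*In particular,*
$$\mathcal R(\phi)\ \le\ \mathrm{OPT}(\tau)+130\Lambda\,\mathcal R^\star\ \le\ (1+130\Lambda)\,\mathrm{OPT}(\tau).$$

The proof is in Appendix B.

**Interpretations.** The sum in the first bound is the price of the constraint. Even a rule that sees $Y$ must pay it, and the label-free rule pays it with coefficient one. The excess has at least the Bayes error exponent as $R\to\infty$, because $\Lambda$ does not depend on $R$.

Any $\tau$ with $|\tau_1-\tau_0|\le\varepsilon$ gives an $\varepsilon$-fair rule. If $\tau$ is the pair of rates selected by FairCrowd with the true posterior given $(V,A)$, then $\mathrm{OPT}(\tau)$ is the optimal $\varepsilon$-fair risk. Two numbers therefore replace the whole posterior, at a cost of $O_\eta(\mathcal R^\star)$.

The theorem also covers missing votes when the set of assigned annotators is independent of the task given $A$. One applies it to each assigned set.

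**Unbiased guessing.** Here the rates need not be supplied. Call a rule *neutral* if reversing all votes reverses its prediction, that is, $\phi(\mathbf 1-v,a)=1-\phi(v,a)$. Every weighted majority vote with fair tie-breaking is neutral. Let $\mathcal R^\circ$ be the least risk of a neutral rule. It equals $\mathcal R^\star$ when the model is symmetric in the two classes.

**Theorem 3.3 (The value of ground truth).** *Let $K=2$ and assume unbiased guessing.*

1. *There is a label-free rule $\phi$ with $\mathcal R(\phi)\le 81\,\mathcal R^\circ/\eta$. It satisfies*
$$|\Delta_{\rm DP}(\hat Y^\phi)-\Delta_{\rm DP}(Y)|\le \frac{81\,\mathcal R^\circ}{\eta\,\pi_{\min}}.$$
2. *For every $\varepsilon\ge0$, there is a label-free $\varepsilon$-fair rule whose risk exceeds the optimal $\varepsilon$-fair risk by at most $162\,\mathcal R^\circ/\eta$.*
3. *For $R\ge4$, every label-free rule has risk at least $\mathcal R^\circ/(4\eta)$ on some such crowd with $\mathcal R^\circ=\eta$.*

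Among neutral rules, unlimited ground truth is thus worth a factor $\Theta(1/\eta)$ in the worst case, whatever the crowd size $R\ge4$. The proof is in Appendix C.

For example, suppose $p_r(x,a)\ge\underline p_r\ge1/2$. A Chernoff bound for the log-odds vote gives
$$\mathcal R^\circ\le\prod_r2\sqrt{\underline p_r(1-\underline p_r)}.$$
Part 1 then attains the exponent of Gao et al. (2016) for $\underline p$, without knowing $\underline p$ and under arbitrary dependence on $x$.

## 4 Learning the Rule from Unlabeled Tasks

We work in one group, with binary labels and target rate $\tau$. The true law $P_0$ of $(Y,V)$, with base rate $b$, is now arbitrary. We observe $2n$ independent vote vectors and choose a family $\mathcal M$ of $N\ge2$ candidate models. The procedure has two modes.

| Mode | Members of $\mathcal M$ | Benchmark $\tilde B(M)$ | $\Gamma$ |
|---|---|---|---|
| Plain | $\eta$-crowds | $B(M)$ | $(1+2\eta)^R$ |
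| Smoothed | $0$-crowds | Bayes risk of $M$ after flipping each vote independently with probability $\eta$ | $1$ |

**Algorithm 1.**

1. Form the sets $\{v:M'(V=v)>M''(V=v)\}$ for $M',M''\in\mathcal M$, as in Yatracos (1985). Let $u(M)$ be the largest absolute difference, over these sets, between the probability under $M$ and the frequency in the first $n$ tasks. Let $M_0$ minimize $u$.
2. In the smoothed mode, add the flips to every model. Let $f_M$ be the posterior of $Y=1$ under $M$, and let $\mu$ be the vote law of $M_0$.
3. Apply the construction of Lemma B.1 to $\mu$ and the functions $f_M$, with radii $\tilde B(M)+4\Gamma u(M)$. In the smoothed mode, the rule flips its input votes before using them.
4. Mix the rule with the constant prediction 0 or 1 so that its average on the last $n$ tasks is $\tau$.

**Theorem 4.1 (Oracle inequality).** *The selection rate $\hat\tau$ of the output $\hat\phi$ satisfies $\mathbb E|\hat\tau-\tau|\le n^{-1/2}$. For a universal constant $C$,*
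$$\mathbb E\,\mathcal R(\hat\phi)\le|\tau-b|+C\Lambda\min_{M\in\mathcal M}\Big\{\tilde B(M)+\Gamma\|M-P_0\|+\Gamma\sqrt{\tfrac{\log N}{n}}\Big\}.$$

The proof is in Appendix D. The term $\|M-P_0\|$ accounts for departures from the model, such as a small fraction of misleading tasks.

Consider crowds with $L$ hidden task types, meaning that $(Y,q)$ takes at most $L$ values. Round $q_r(1)$ and $m_r(1)$ down on a common grid of their range with mesh $1/(nR)$, which preserves their order. Round the type frequencies to multiples of $1/(nL)$. This gives a family with approximation error $O(1/n)$ and $\log N=O(LR\log(2nLR))$.

The smoothed mode therefore has statistical error $\tilde O_\eta(\sqrt{LR/n})$, with no separation or minimum-frequency assumption. In the plain mode, lowering $\eta$ to at most $1/R$ gives $\Gamma\le e^2$. This keeps the unsmoothed Bayes benchmark at the cost of a factor polynomial in $R$.

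**Multi-class case.** For $K\ge3$, each $\tau_a$ is a distribution on the classes, and $\mathrm{OPT}(\tau)$ is defined as before. In each group, consider all pairs formed by an $\eta$-crowd with the true vote law and a rule with rates $\tau_a$. The *optimistic rule* is the rule in a pair of least risk.

**Corollary 4.2.** *For every $K$, the optimistic rule is label-free, has rates $\tau$, and has risk at most $(3+4\Lambda)\,\mathrm{OPT}(\tau)$.*

## 5 Conclusion

Arbitrary task dependence makes annotator skills unidentifiable, but it costs only a constant factor in risk once selection rates are fixed. The reason is that accurate explanations of the same votes are nearly nested. Two questions remain open: whether these guarantees can be attained in polynomial time, and what the best dependence on $\eta$ is when biases are unknown.

## Impact Statement

These results support fair aggregation where reference labels are unavailable. They require conditional independence and the response model of Definition 2.1. Votes cannot reveal a misconception that the whole crowd shares, and the choice of selection rates remains a policy decision.

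## A Proof of Theorem 3.1

### A.1 Cleaner votes

Fix a class $k$, and set $\delta=\eta/2$ and $c=\delta/(1-\delta)\in[\delta,\eta]$. Given $(Y,s)$, draw independent variables $Z_r$ with laws $(q_r-\delta e_k)/(1-\delta)$. Pass $Z$ through the channel that independently replaces each coordinate by $k$ with probability $\delta$. The output has the conditional law of $V$, so we take it to be $V$. Let $V^\circ$ be a second, independent output from the same $Z$.

On one coordinate, the channel has the inverse
$$x\mapsto\frac{x-\delta(\sum_jx_j)e_k}{1-\delta},$$
whose $\ell_1$ operator norm is at most $(1+\delta)/(1-\delta)\le1+2\eta$. For any two $\eta$-crowds, it follows that
$$\rho:=\|P_Z-P'_Z\|\le(1+2\eta)^R\,\|P_V-P'_V\|.\tag{3}$$

We prove a stable form of the theorem, in which the vote laws may differ.

**Proposition A.1.** *For any $\eta$-crowds $P,P'$, put $\bar e=B_k(P)+B_k(P')+\rho$. Then $\min(\beta_k^+,\beta_k^-)\le\Lambda\bar e$. If the guessing distributions agree, the bound is $20\bar e/\eta$.*

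Primes refer to $P'$, and we drop the index $k$ from $\beta^\pm$.

**Conditional laws.** Let $I(v)=\{r:v_r=k\}$. Given $V=v$ and $(Y,s)$, the $Z_r$ are independent, and $Z_r=v_r$ outside $I(v)$. For $r\in I(v)$ and $j\ne k$, Bayes' formula gives
$$\mathbb P(Z_r=j\mid V=v,Y,s)=c\,\frac{q_r(j)}{q_r(k)}.$$
Put $o_r(j)=m_r(j)/m_r(k)$. By Definition 2.1,
$$\frac{q_r(j)}{q_r(k)}=t_r\,o_r(j)\ \text{ if }Y=k,\qquad\frac{q_r(j)}{q_r(k)}\ge o_r(j)\ \text{ if }Y\ne k,\tag{4}$$
where $t_r=(1-s_r)m_r(k)/q_r(k)\le1$ does not depend on $j$.

Let $Q$ be the law of $(Z,V,V^\circ)$ under pure guessing, that is, when $q_r=m_r$ for all $r$. Let $\nu_v$ be the law of $Z$ given $V=v$ under $Q$. Define $\nu'_v$ from $m'$ in the same way.

**The disagreement set.** Define measures in $z$ by
$$G_v(z)=P(Y=k,Z=z,V=v),\qquad H_v(z)=P(Y\ne k,Z=z,V=v).$$
Write $g_v,h_v$ for their masses, and $G_v(\psi)=\sum_zG_v(z)\psi(z)$. Set
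$$\rho_v=\|G_v+H_v-G'_v-H'_v\|,\qquad e(v)=\min(g_v,h_v)+\min(g'_v,h'_v)+\rho_v.$$
Both crowds use the same channel, so $\sum_v\rho_v=\rho$ and $\sum_ve(v)=\bar e$. Let
$$E=\{v:g_v>h_v,\ h'_v>g'_v\}.$$
For $v\in E$ we have $e(v)=h_v+g'_v+\rho_v$, and therefore
$$\|G_v-H'_v\|\le e(v),\qquad h'_v\le(g_v-g'_v)_++e(v).\tag{5}$$
For $v\notin E$, either $g_v\le h_v$ or $h'_v\le g'_v$, and therefore
$$(g_v-g'_v)_+\le\|(G_v-G'_v)_+\|\le\min(g_v,\ h'_v+\rho_v)\le e(v).\tag{6}$$

We now distinguish two cases. Put $\kappa=\delta/32$ and
$$d_r=\sum_{j\ne k}\big(o'_r(j)-o_r(j)\big)_+,\qquad d'_r=\sum_{j\ne k}\big(o_r(j)-o'_r(j)\big)_+.$$

### A.2 Distant guessing distributions

Suppose that the Euclidean norm $|d|_2$ is at least $\kappa$. We show that $\beta^+\le\Lambda\bar e$. Call $v$ *good* if
$$\sum_{r\in I(v)}d_r^2\ge\frac\delta2|d|_2^2.$$

**Step 1: good vectors in $E$ have little mass.** Fix a good $v\in E$. Let $J_r=\{j\ne k:o'_r(j)>o_r(j)\}$, and consider the bits $\mathbb I\{Z_r\in J_r\}$ for $r\in I(v)$. Their means under $\nu'_v$ exceed their means under $\nu_v$ by $cd_r$.

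Two Bernoulli laws whose means differ by $x$ have Hellinger affinity at most $\sqrt{1-x^2}\le e^{-x^2/2}$. Affinity is multiplicative, and total variation is at least one minus the affinity. The total variation distance between the two laws of the bits is thus at least
$$1-\exp(-c^2\delta\kappa^2/4)\ \ge\ \delta^3\kappa^2/8\ =\ 2^{-13}\delta^5=:\alpha.$$
Their likelihood ratio is nondecreasing in the bits. Hence some event $U$, increasing in the bits, satisfies $\nu'_v(U)-\nu_v(U)\ge\alpha$.

By (4) and stochastic monotonicity of independent bits,
$$G_v(U)\le g_v\nu_v(U),\qquad H'_v(U)\ge h'_v\nu'_v(U).$$
The function $\psi=\nu'_v(U)-\mathbb I_U$ takes values in $[-1,1]$, so (5) gives
$$\alpha g_v\le G_v(\psi)-H'_v(\psi)\le e(v).$$
Summing over $v$ yields
$$P(Y=k,\ V\in E,\ V\text{ good})\le\bar e/\alpha.\tag{7}$$

**Step 2: $E$ is nearly closed under resampling.** The decisions $\chi(v)=\mathbb I\{g_v>h_v\}$ and $\chi'(v)=\mathbb I\{g'_v\ge h'_v\}$ are Bayes optimal for their respective crowds, and $E=\{\chi=1,\chi'=0\}$.

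Under each crowd, $(Y,V^\circ)$ has the law of $(Y,V)$. Thus $\chi(V)\ne\chi(V^\circ)$ has $P$-probability at most $2B_k(P)$. Likewise, $\chi'(V)\ne\chi'(V^\circ)$ has $P'$-probability at most $2B_k(P')$, and its $P$-probability is larger by at most $\rho$. Hence
$$P(V\in E,\ V^\circ\notin E)\le2\bar e.\tag{8}$$

**Step 3: resampling often produces a good vector.** Given $(Y,Z,V)$, the variable $\sum_{r\in I(V^\circ)}d_r^2/|d|_2^2$ lies in $[0,1]$ and has mean at least $\delta$. So $V^\circ$ is good with conditional probability at least $\delta/2$. Applying (7) to $V^\circ$ and using (8),
$$\frac\delta2\,P(Y=k,V\in E)\le\frac{\bar e}\alpha+2\bar e.$$
Together with (6), this gives
$$\beta^+\le\Big(1+\frac{2^{14}}{\delta^6}+\frac4\delta\Big)\bar e\le2^{15}\delta^{-6}\,\bar e=\Lambda\bar e.$$

If instead $|d'|_2\ge\kappa$, exchanging the crowds gives $\beta^-\le\Lambda\bar e$.

### A.3 Close guessing distributions

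Suppose now that $|d|_2$ and $|d'|_2$ are both below $\kappa$. Put $\lambda=|d+d'|_2\le\delta/16$.

**Step 1: the reference laws are close.** For $r\in I(v)$, the law $\nu_v$ gives probability $c\,o_r(j)\ge c\eta$ to each $j\ne k$. It gives probability $(m_r(k)-\delta)/((1-\delta)m_r(k))\ge1/2$ to $k$. The $\chi^2$ divergence of the $r$-th factor of $\nu'_v$ from that of $\nu_v$ is therefore at most
$$(c/\eta+2c^2)(d_r+d'_r)^2\le2(d_r+d'_r)^2.$$
Relative entropy is additive and is bounded by $\chi^2$. Pinsker's inequality gives
$$\tfrac12\|\nu_v-\nu'_v\|\le\lambda.\tag{9}$$

**Step 2: disagreement forces $Z$ to look like guessing.** Fix $v\in E$. By (4), the density $G_v/\nu_v$ is a mixture of products of nonnegative nondecreasing functions of the bits $\mathbb I\{Z_r=k\}$. The event $U=\{G_v/\nu_v>g_v\}$ is therefore increasing in these bits. With $\psi=\mathbb I_U-\nu_v(U)$, we have
$$\|G_v-g_v\nu_v\|=2G_v(\psi).$$

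Under $P'$, condition on $V=v$ and on any $(Y,s)$ with $Y\ne k$. By (4), the same bits are then independent, with means at most their means under $\nu'_v$. Hence $H'_v(U)\le h'_v\nu'_v(U)$, and (9) gives $H'_v(\psi)\le\lambda h'_v$. By (5),
$$\|G_v-g_v\nu_v\|\le2e(v)+2\lambda h'_v\le3e(v)+2\lambda(g_v-g'_v)_+.$$
Also $\|G'_v-g'_v\nu_v\|\le2g'_v\le2e(v)$. Taking positive parts does not increase distances, so
$$\big\|(G_v-G'_v)_+-(g_v-g'_v)_+\,\nu_v\big\|\le5e(v)+2\lambda(g_v-g'_v)_+.$$
By (6), this also holds for $v\notin E$.

Exchanging the crowds gives the same bound for the negative parts, with $\nu'_v$ in place of $\nu_v$. Using (9), for both signs and every $v$,
$$\big\|(G_v-G'_v)_\pm-(g_v-g'_v)_\pm\,\nu_v\big\|\le5e(v)+4\lambda(g_v-g'_v)_\pm.\tag{10}$$

**Step 3: the disagreement densities are stable.** The marginals of $Z$ and $V$ under $Q$ have full support. Define
$$F_\pm(v)=\frac{(g_v-g'_v)_\pm}{Q(V=v)},\qquad\tilde F_\pm(z)=\frac{\big(P(Y=k,Z=z)-P'(Y=k,Z=z)\big)_\pm}{Q(Z=z)}.$$
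Then $\mathbb E_QF_\pm(V)=\beta^\pm$. The channel is common to $P$, $P'$ and $Q$, so the two measures in (10) are $\tilde F_\pm(z)Q(z,v)$ and $F_\pm(v)Q(z,v)$. Summing (10) gives
$$\mathbb E_Q|\tilde F_\pm(Z)-F_\pm(V)|\le5\bar e+4\lambda\beta^\pm.$$
The same holds for $V^\circ$, so
$$\mathbb E_Q|F_\pm(V)-F_\pm(V^\circ)|\le10\bar e+8\lambda\beta^\pm.\tag{11}$$

**Step 4: expansion.** Work under $Q$. For a function $f$ of one vote,
$$\operatorname{Var}\mathbb E[f(V_r)\mid Z_r]=(1-\delta)^2\operatorname{Var}f(Z_r)\le(1-\delta)\operatorname{Var}f(V_r).$$
The inequality holds because the law of $V_r$ is a mixture giving weight $1-\delta$ to the law of $Z_r$.

We use tensorization of maximal correlation (Witsenhausen, 1975). If independent pairs $(Z_r,V_r)$ satisfy $\operatorname{Var}\mathbb E[f(V_r)\mid Z_r]\le\theta\operatorname{Var}f(V_r)$ for all $r$ and $f$, then the vectors $(Z,V)$ satisfy the same inequality. Consequently, for every function $f$ of all the votes,
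$$\mathbb E\big(f(V)-f(V^\circ)\big)^2=2\,\mathbb E\operatorname{Var}(f(V)\mid Z)\ge2\delta\operatorname{Var}f(V).$$
If $f$ is the indicator of a set of probability $p\le1/2$, the right side is at least $\delta p$.

The functions $F_+$ and $F_-$ have disjoint supports. One of them, say $F$ with mean $\beta$, therefore has a support of probability at most $1/2$. Apply the last inequality to the sets $\{F>t\}$ and integrate over $t>0$. With (11), this gives
$$\delta\beta\le\mathbb E_Q|F(V)-F(V^\circ)|\le10\bar e+8\lambda\beta.$$
Since $8\lambda\le\delta/2$, we get $\beta\le40\bar e/\eta\le\Lambda\bar e$. If $m=m'$, then $\lambda=0$ and $\beta\le20\bar e/\eta$. This proves Proposition A.1. ∎

### A.4 End of the proof

If the vote laws agree, then $\rho=0$ by (3), which gives the first claim of Theorem 3.1. Next,
$$\beta_k^++\beta_k^-=|P(Y=k)-P'(Y=k)|+2\min(\beta_k^+,\beta_k^-).$$
Each error of the multi-class Bayes rule is an error in exactly two one-versus-rest problems, so $\sum_kB_k(P)\le2B(P)$. Summing over $k$ proves (2). ∎

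## B Proof of Theorem 3.2

Theorem 3.1 compares models two at a time. We need one rule that is close to every model, at the scale of that model's own Bayes risk.

Let $\mu$ be a probability on a finite set, with expectation $\mathbb E$, and put $D(f,f')=\mathbb E(f-f')_+$. The function $D$ satisfies the triangle inequality.

**Lemma B.1.** *Let $\mathcal F$ be a compact set of pairs $(f,r)$, where $f$ takes values in $[0,1]$ and $r\ge0$ is called its radius. Suppose that any two pairs satisfy*
$$\min\{D(f,f'),D(f',f)\}\le\Lambda(r+r').$$
*For every $\tau\in[0,1]$, there is a $[0,1]$-valued function $\phi$ with $\mathbb E\phi=\tau$ such that*
$$\mathbb E|\phi-f|\le|\tau-\mathbb Ef|+128\Lambda r\qquad\text{for all }(f,r)\in\mathcal F.$$

*Proof.* Add the constants 0 and 1 with radius 0, which preserves the hypothesis. Since $D(f,f')-D(f',f)=\mathbb Ef-\mathbb Ef'$,
$$\mathbb Ef\le\mathbb Ef'\quad\Longrightarrow\quad D(f,f')\le\Lambda(r+r').\tag{12}$$

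For $j\ge0$, put $\sigma_j=\Lambda2^{-j}$ and consider the functions of radius at most $2^{-j}$. Among them, let $l_j$ have the largest mean not above $\tau$, and let $u_j$ have the smallest mean not below $\tau$. The set
$$\mathcal I_j=\{\phi:\ \min(l_j,u_j)\le\phi\le\max(l_j,u_j),\ \mathbb E\phi=\tau\}$$
is nonempty. By (12), each $\phi\in\mathcal I_j$ satisfies
$$\max\{D(l_j,\phi),D(\phi,u_j)\}\le D(l_j,u_j)\le2\sigma_j.\tag{13}$$

Choose $\phi_0\in\mathcal I_0$, and suppose $\phi_{j-1}\in\mathcal I_{j-1}$ is given. Since $\mathbb El_j\le\mathbb El_{j-1}$, (12) and (13) give
$$D(l_j,\phi_{j-1})\le D(l_j,l_{j-1})+D(l_{j-1},\phi_{j-1})\le3\sigma_j+4\sigma_j.$$
Likewise $D(\phi_{j-1},u_j)\le7\sigma_j$. Clipping $\phi_{j-1}$ between $\min(l_j,u_j)$ and $\max(l_j,u_j)$ thus moves it by at most $14\sigma_j$ in $L^1(\mu)$.

Restore the mean $\tau$ by taking a convex combination with the appropriate envelope. This move has constant sign, so it costs at most another $14\sigma_j$. We obtain $\phi_j\in\mathcal I_j$ with $\mathbb E|\phi_j-\phi_{j-1}|\le28\sigma_j$. The sequence converges in $L^1(\mu)$ to some $\phi$ with mean $\tau$, and $\mathbb E|\phi-\phi_j|\le28\sigma_j$.

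Now let $(f,r)\in\mathcal F$ with $\mathbb Ef\le\tau$. We may assume $r\le1$, since the claim is otherwise trivial. Whenever $r\le2^{-j}$, we have $\mathbb Ef\le\mathbb El_j$, and so
$$D(f,\phi)\le D(f,l_j)+D(l_j,\phi_j)+\mathbb E|\phi_j-\phi|\le32\sigma_j.$$
Take the largest such $j$, or let $j\to\infty$ if $r=0$. This gives $D(f,\phi)\le64\Lambda r$. Finally, $\mathbb E|\phi-f|=\tau-\mathbb Ef+2D(f,\phi)$. The case $\mathbb Ef\ge\tau$ is symmetric. ∎

*Proof of Theorem 3.2.* Fix a group $a$, with vote law $\mu$. The $\eta$-crowds with this vote law form a compact set. Indeed, $m$ and the law of $(Y,s)$ range over a compact space in the weak topology, the constraints are closed, and the law of $(Y,V)$ is continuous in these parameters.

Let $\mathcal F$ consist of the posteriors $f=P(Y=1\mid V)$ of these crowds, with radii $B(P)=\mathbb E\min(f,1-f)$. It is compact because $\mu$ has full support, and it depends only on $\mu$ and $\eta$. Theorem 3.1 verifies the hypothesis of Lemma B.1. Let $\phi(\cdot,a)$ be the resulting function for $\tau_a$.

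For $x,y\in[0,1]$,
$$x(1-y)+(1-x)y\le|x-y|+2\min(y,1-y).\tag{14}$$
Apply this to $\phi$ and the posterior of the true crowd $P_a$. The risk in group $a$ is at most $|\tau_a-b_a|+(128\Lambda+2)B(P_a)$. Averaging over groups proves the first bound, and (1) gives the others. ∎

## C Proof of Theorem 3.3

**Part 1.** Fix a group. Let $P$ be its law after reversing $Y$ and all votes simultaneously with probability $1/2$. This is an $\eta$-crowd with unbiased guessing, and its vote law is determined by the original vote law. Neutral rules keep their risk, and $P$ has a neutral Bayes rule. Thus $B(P)$ is the least neutral risk in the group.

Consider all reversal-invariant $\eta$-crowds with unbiased guessing and this vote law. Choose one, $P'$, with least Bayes risk, so that $B(P')\le B(P)$. Let $f$ and $f'$ be the two posteriors. Both base rates equal $1/2$, so $\beta^+=\beta^-$. Theorem 3.1 gives
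$$\mathbb E|f-f'|=2\beta^+\le80B(P)/\eta.$$
The randomized rule $\phi=f'$ is label-free and neutral. By (14), its risk is at most $(80/\eta+2)B(P)\le81B(P)/\eta$. Averaging over groups gives the risk bound.

For the parity gap, note that every predictor satisfies
$$|\Delta_{\rm DP}(\hat Y)-\Delta_{\rm DP}(Y)|\le\sum_a\mathbb P(\hat Y\ne Y\mid A=a)\le\frac{\mathbb P(\hat Y\ne Y)}{\pi_{\min}}.\tag{15}$$

**Part 2.** By (15), every $\varepsilon$-fair predictor has risk at least $\pi_{\min}(\Delta_{\rm DP}(Y)-\varepsilon)_+$.

Start from the rule $\phi$ of Part 1. Randomly change predictions in the smaller group, in one direction only, so that its rate moves toward the other group's by $(\Delta_{\rm DP}(\hat Y^\phi)-\varepsilon)_+$. The new rule is label-free and $\varepsilon$-fair. By (15), its risk is at most
$$\mathcal R(\phi)+\pi_{\min}\big(\Delta_{\rm DP}(\hat Y^\phi)-\varepsilon\big)_+\le\pi_{\min}\big(\Delta_{\rm DP}(Y)-\varepsilon\big)_++2\mathcal R(\phi).$$

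**Part 3.** Code labels and votes by $\pm1$, and let $A$ be independent of everything else. In crowd $r$, the label is uniform, annotator $r$ is correct with probability $1-\eta$, and the others toss fair coins. All $R$ crowds have uniform votes and $\mathcal R^\circ=\eta$, so a label-free rule is the same for all of them.

By Bessel's inequality, $\mathbb E[\hat YV_r]\le R^{-1/2}\le1/2$ for some $r$. The risk under crowd $r$ is then
$$\tfrac12\big(1-(1-2\eta)\,\mathbb E[\hat YV_r]\big)\ge\tfrac14.\qquad∎$$

## D Proofs for Section 4

*Proof of Theorem 4.1.* By the choice of sets in Step 1, the original candidates satisfy
$$\|M_V-M'_V\|\le2u(M)+2u(M').$$
Let $\mu_M$ be the vote law of $M$ after Step 2. Channels contract $\ell_1$ distances, so $\|\mu_M-\mu\|\le4u(M)$.

After Step 2, all candidates are $\eta$-crowds. Indeed, flipping maps $q_r(1)$ and $m_r(1)$ into $[\eta,1-\eta]$ by the same nondecreasing map. We claim that the quantity $\rho$ of Proposition A.1 satisfies
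$$\rho\le2\Gamma\big(u(M)+u(M')\big).$$
In the plain mode, this is (3). In the smoothed mode, the flip channel outputs $k$ with probability at least $\eta\ge\delta$ from either input. It is therefore the composition of another channel with the channel of Appendix A.1. So $Z$ is a randomized function of the original votes, and the claim holds with $\Gamma=1$.

Apply Proposition A.1, and then replace $\mu_M$ and $\mu_{M'}$ by $\mu$. Writing $u=u(M)$ and $u'=u(M')$, we get
$$\min\{D(f_M,f_{M'}),D(f_{M'},f_M)\}\le\Lambda\big(\tilde B(M)+\tilde B(M')+2\Gamma(u+u')\big)+4(u+u').$$
Since $\Lambda\Gamma\ge2$, the radii of Step 3 satisfy the hypothesis of Lemma B.1.

Fix $M$, with base rate $b_M$. Under $M$, the rule of Step 3 has a selection rate within $4u(M)$ of $\tau$. By Lemma B.1 and (14), its risk is at most
$$|\tau-b_M|+8u(M)+2\tilde B(M)+128\Lambda\big(\tilde B(M)+4\Gamma u(M)\big).$$
Passing from $M$ to $P_0$ changes the risk, the selection rate and the base rate by at most $\|M-P_0\|$ each. Hoeffding's maximal inequality, over at most $N^2$ sets, gives
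$$\mathbb Eu(M)\le\|M-P_0\|+\sqrt{\frac{\log(2N^2)}{2n}}.$$

It remains to treat Step 4. Let $t$ be the true rate before this step, and $\hat t$ its estimate on the last $n$ tasks. Then $\mathbb E|t-\hat t|\le n^{-1/2}$. Mixing acts on rates by an affine map with slope in $[0,1]$ that sends $\hat t$ to $\tau$. Hence $|\hat\tau-\tau|\le|t-\hat t|$.

Mixing changes predictions in one direction only, so it adds at most
$$|\hat\tau-t|\le|t-\tau|+|t-\hat t|$$
to the risk. Taking expectations and collecting terms proves the theorem. ∎

*Proof of Corollary 4.2.* Fix a group, with true law $P$ and least risk $r$ at rates $\tau_a$. An optimistic pair $(P',\phi)$ exists by the compactness noted in Appendix B. Its risk is at most $r$, because $P$ is among the candidates. The rule has rates $\tau_a$ under $P$, since the vote laws agree.

Each of $P$ and $P'$ admits a rule with rates $\tau_a$ and risk at most $r$. Hence $B(P)\le r$ and $B(P')\le r$, and both class distributions are within $2r$ of $\tau_a$ in $\ell_1$. By (2), $\|P-P'\|\le4r+8\Lambda r$. The true risk of $\phi$ is therefore at most
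$$r+\tfrac12\|P-P'\|\le(3+4\Lambda)r.$$
Averaging over groups completes the proof. ∎
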